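# Optimal Effective Sample Sizes for Forward and Backward Learning of Evolving Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of classification tasks is said to evolve when the changes between consecutive tasks are independent and zero-mean. For $k$ such tasks with $n$ samples each and changes of size at most $d$, the existing guarantees for minimax risk classifiers give an effective sample size (ESS) that saturates at order $n+\sqrt n/d$. However, those guarantees charge the classifier for all the error made in tracking the tasks, and much of that error is harmless. This paper determines the optimal ESS for the expected error averaged over the tasks. Up to factors polynomial in the number of features and in $\log(nk)$, it is
$$\min\Big\{nk,\ \max\big\{n,\ (nk)^{3/5}d^{-4/5},\ (nk)^{7/9}\big\}\Big\}.$$
The upper bound is attained in polynomial time without knowing the law or the size of the changes, and the lower bound holds with four features. In addition, we give a forward learning method that improves the existing ESS while keeping a logarithmic dependence on the number of features.

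## 1 Introduction

Classification problems often arrive in a sequence in which neighboring tasks resemble each other. Each task can then borrow samples from earlier tasks (forward learning) and from later ones (backward learning). The benefit is measured by the effective sample size (ESS), the number of samples that a single task would need to reach the same guarantee.

Techniques developed for evolving tasks model the sequence as a random walk. Álvarez, Mazuelas, and Lozano [1] estimate feature expectations with a Kalman smoother and use the estimates in minimax risk classifiers (MRCs). Their main result (Theorems 3 and 4 in [1]) gives an ESS of order $\min\{nk,\max\{n,\sqrt n/d\}\}$. The journal version [2] covers further scenarios and gives computable bounds for error probabilities. In this approach, the guarantee for a classifier is proportional to the error of the estimates.

Techniques developed for distribution drift allow arbitrary changes. Adaptive windows [3, 4] balance sampling error against the drift within a window, so they also pay for the whole tracking error. Methods based on a variation budget [5] yield an averaged excess error of order $(nk)^{-1/3}$ in the present setting, for a fixed number of features. Work on bandits with Brownian rewards [6] and on prediction with artificial perturbations [7, 8] exploits the fact that random movements make near-ties between decisions rare. Those results use a specific law for the randomness, whereas the changes allowed in [1] can be discrete, skewed, correlated across features, and different at every step.

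This paper shows that the assumptions of [1] already allow a polynomially smaller averaged error, and finds the best possible rate. The main contributions are as follows.

- We give a forward learning method with ESS at least $\min\{nk,\max\{n,(n^2k/d^2)^{1/3}\}\}$ and the same dependence on the number of features as in [1].
- We give a forward and backward learning method that attains the ESS in the abstract. In particular, this ESS is at least $(nk)^{7/9}$ whatever the size of the changes.
- We prove a matching lower bound for all $n$, $k$, and $d$.

The improvements concern the expected error averaged over the tasks. For individual tasks, the second method retains the high-probability rate of [1], up to the polynomial factors mentioned above.

**Notations.** $\|\cdot\|$ is the infinity norm, $\mathrm{TV}$ is the total variation distance between laws, and $I(\cdot\,;\cdot)$ is mutual information. A zero-mean variable $X$ is $d$-sub-Gaussian if $\mathbb E\exp(tX)\le\exp(t^2d^2/2)$ for all $t$. Ties in optimization problems are broken by fixed measurable rules.

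## 2 Preliminaries

This section describes the setting and recalls the guarantee to be improved.

### 2.1 Problem formulation

Let $\mathcal X$ and $\mathcal Y$ be finite sets of instances and labels, and let $\Phi:\mathcal X\times\mathcal Y\to[-1,1]^m$ be a feature mapping. The tasks are random distributions $\mathrm p_1,\dots,\mathrm p_k$. Given these distributions, all samples are independent, and the set $D_j$ contains $n$ samples from $\mathrm p_j$. We take $n,k\ge2$ and write
$$T=nk,\qquad \tau_j^\infty=\mathbb E_{\mathrm p_j}\Phi,\qquad w_j=\tau_j^\infty-\tau_{j-1}^\infty .$$
We use the following assumptions.

**(A1)** The vectors $\tau_1^\infty,w_2,\dots,w_k$ are independent, and $\mathbb Ew_j=0$.

**(A2)** Every component of every $w_j$ is $d$-sub-Gaussian, for some $d>0$.

Assumption (A1) follows from the evolving task assumption of [1], under which the distributions themselves form a random walk with independent zero-mean increments. Under (A1), assumption (A2) always holds with $d=1$.

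### 2.2 Minimax risk classifiers

Let $\ell(\mathrm h,\mathrm p)$ be the error probability of a possibly randomized rule $\mathrm h$. The uncertainty set and the minimax risk given by the exact expectations are
$$\mathcal U_j^\infty=\{\mathrm p:\mathbb E_{\mathrm p}\Phi=\tau_j^\infty\},\qquad R_j^\infty=\min_{\mathrm h}\max_{\mathrm p\in\mathcal U_j^\infty}\ell(\mathrm h,\mathrm p).$$
The duality theorem for MRCs [9] states that $R_j^\infty=\min_\mu F(\mu,\tau_j^\infty)$, where
$$F(\mu,\tau)=1-\tau^{\mathrm T}\mu+\varphi(\mu),\qquad \varphi(\mu)=\max_{x,\ \emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\mathrm T}\mu-1}{|\mathcal C|}.$$
Every $\mu$ determines a rule with $\mathrm h(y|x)\ge\Phi(x,y)^{\mathrm T}\mu-\varphi(\mu)$, because the positive parts of these numbers sum to at most one. This rule satisfies $\ell(\mathrm h,\mathrm p)\le F(\mu,\mathbb E_{\mathrm p}\Phi)$ for all $\mathrm p$.

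The bounds in [1] are proportional to the norm of an optimal parameter. Our methods take a bound on that norm as an input.

**(A3)** Each $F(\cdot,\tau_j^\infty)$ has a minimizer $\mu_j^\infty$ with $\|\mu_j^\infty\|_1\le B$.

We assess rules $\mathrm h_1,\dots,\mathrm h_k$ by
$$\mathcal E_j=\max_{\mathrm p\in\mathcal U_j^\infty}\ell(\mathrm h_j,\mathrm p)-R_j^\infty\ge0,\qquad \bar{\mathcal E}=\frac1k\sum_{j=1}^k\mathcal E_j .$$
In particular, the true error probability satisfies $\ell(\mathrm h_j,\mathrm p_j)\le R_j^\infty+\mathcal E_j$.

Given $d$, Theorems 3 and 4 in [1] bound the excess minimax risk of each task, with probability $1-\delta$, by a constant times
$$B\sqrt{\frac{\log(2m/\delta)}{n^\circ}},\qquad n^\circ=\min\big\{T,\max\{n,\sqrt n/d\}\big\}.\tag{1}$$
Their proof bounds the error of an estimate of $\tau_j^\infty$. It therefore also gives a bound of order $B\sqrt{\log(2m)/n^\circ}$ for $\mathbb E\bar{\mathcal E}$, which is the baseline below.

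## 3 Forward learning with performance guarantees

This section shows that a simple forward method already improves the averaged form of (1).

### 3.1 Forward learning

Divide the sequence into periods of $W$ tasks, the last possibly shorter. In each period we restart regularized dual averaging [10], following the restarting scheme of [5].

For a probability vector $\pi=(\pi^+,\pi^-)\in\mathbb R^{2m}$, let $\mu[\pi]=B(\pi^+-\pi^-)$ and let $\Omega(\pi)$ be the relative entropy of $\pi$ from the uniform vector. If $\Phi_1,\Phi_2,\dots$ are the features of the successive samples in a period, let $\pi_i$ minimize
$$G_i(\pi)=\sum_{l<i}F(\mu[\pi],\Phi_l)+1+\varphi(\mu[\pi])+\lambda\Omega(\pi),\qquad \lambda=B\sqrt{\frac{nW}{2\log(2m)}}.$$
The parameter for each task is the average of the $n$ vectors $\mu[\pi_i]$ corresponding to its samples.

### 3.2 Performance guarantees and effective sample sizes with forward learning

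The following result bounds the averaged error of this method.

**Theorem 1.** Assume (A1)–(A3) and take $W=\min\{k,\lceil(k/(nd^2))^{1/3}\rceil\}$. Then
$$\mathbb E\bar{\mathcal E}\le5B\sqrt{\frac{\log(2m)}{n^{\rightharpoonup}}},\qquad n^{\rightharpoonup}=\min\big\{T,\max\{n,(n^2k/d^2)^{1/3}\}\big\}.$$
The bound also holds if $(\tau_j^\infty)$ is only a martingale whose increments have conditionally $d$-sub-Gaussian components.

*Proof.* See Appendix A.

Since $(n^2k/d^2)^{1/3}=T^{1/3}(\sqrt n/d)^{2/3}$, we have $n^{\rightharpoonup}\ge n^\circ$. The gain arises because the expected cost of an outdated optimal parameter equals the decrease in $\mathbb ER_j^\infty$, and these decreases telescope.

## 4 Forward and backward learning with performance guarantees

This section presents the method that attains the optimal ESS.

### 4.1 Forward and backward learning

Suppose first that $k$ is a power of two. For each $W\in\{2,4,\dots,k\}$, divide the tasks into $N=k/W$ consecutive blocks. Let $\chi_W(j)$ be $1$ if $j$ lies in the first half of its block and $-1$ otherwise. The Haar contrasts of the mean vectors, and the corresponding expansion, are
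$$z_{W,i}=\frac1W\sum_{j\in\text{block }i}\chi_W(j)\tau_j^\infty,\qquad 
\tau_j^\infty=\frac1k\sum_{t=1}^k\tau_t^\infty+\sum_W\chi_W(j)\,z_{W,\lceil j/W\rceil}.\tag{2}$$
We omit the subscript $W$ when it is fixed.

Split each $D_j$ into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Replacing the mean vectors by the sample averages of these parts gives two estimates $z_i'$ and $z_i''$ of each contrast. For $\delta\in(0,1)$, set
$$L=\log(4mT/\delta),\qquad r=\sqrt{5mL},\qquad \epsilon=\sqrt{12L/(nW)}.$$

The method uses the first part of the data to express a contrast through earlier contrasts in many disjoint ways. It then applies the same weights to the second part. Using an independent copy in this way is the idea behind split-sample instrumental variables [11]. Small contrasts are set to zero, as in wavelet thresholding [12].

### 4.2 Implementation

**Algorithm 1.**

1. For each $W$ and each block $i$, start with $\mathcal S=\{1,\dots,i-1\}$. Solve
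$$\min_{\alpha\in\mathbb R^{\mathcal S}}\|\alpha\|_1\quad\text{subject to}\quad\Big\|\sum_{s\in\mathcal S}\alpha_sz_s'-z_i'\Big\|\le3r\epsilon,\quad\|\alpha\|_1\le r.\tag{3}$$
Record a solution with at most $m$ nonzero entries and delete its support from $\mathcal S$. Repeat until (3) is infeasible or $N$ solutions have been recorded. The zero solution may be recorded repeatedly.
2. If the solutions are $\alpha^1,\dots,\alpha^U$ with $U\ge1$, set $\hat z_i=U^{-1}\sum_{u,s}\alpha^u_sz_s''$. If $U=0$, set $\hat z_i=z_i''$.
3. Obtain $\hat\tau_j$ from (2), using the estimates $\hat z_{W,i}$ and the overall average of the second parts.
4. For task $j$, use a minimizer of $F(\mu,\hat\tau_j)$ over $\|\mu\|_1\le B$.

The sparse solutions exist by a standard fact about basic solutions of linear programs, which we use repeatedly. A nonnegative combination of vectors in $\mathbb R^m$ can be reduced to at most $m$ terms without changing its value or increasing a given nonnegative linear cost.

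The algorithm solves $O(k^2)$ linear programs of polynomial size and $k$ constrained MRC problems. It does not use $d$. For general $k$, let $k'$ be the largest power of two not exceeding $k$. We run the algorithm with $\delta/2$ on the first $k'$ tasks and on the last $k'$ tasks, keeping the first rule where they overlap.

### 4.3 Performance guarantees and effective sample sizes with forward and backward learning

The following is the main result.

**Theorem 2.** There is an absolute constant $C$ such that, under (A1)–(A3), Algorithm 1 satisfies
$$\mathbb E\bar{\mathcal E}\le\frac{CB(mL)^C}{\sqrt{n^\star}},\qquad n^\star=\min\Big\{T,\ \max\big\{n,\ T^{3/5}d^{-4/5},\ T^{7/9}\big\}\Big\}.\tag{4}$$
In addition, with probability at least $1-\delta$,
$$\max_{j\le k}\mathcal E_j\le\frac{CB(mL)^C}{\sqrt{n^\circ}}.\tag{5}$$

*Proof.* See Appendix B.

We always have $n^\circ\le n^{\rightharpoonup}\le n^\star$. The ESS $n^\circ$ equals the total number of samples when $nd^2\le1/k^2$, while $n^\star$ does so as soon as $nd^2\le1/k$. The table compares the guarantees for fixed $m$, ignoring logarithms. Its first row uses that (A1) forces $\sum_j\|w_j\|\le2m$ (see Appendix B.4).

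| Guarantee | ESS, before truncation to $[n,T]$ | ESS for $n=k$, $d=1/k$ |
|---|---|---|
| Variation budget [5] | $T^{2/3}$ | $T^{2/3}$ |
| Kalman smoothing [1] | $\sqrt n/d$ | $T^{3/4}$ |
| Theorem 1 | $(n^2k/d^2)^{1/3}$ | $T^{5/6}$ |
| Theorem 2 | $\max\{T^{3/5}d^{-4/5},T^{7/9}\}$ | $T$ |

The proof shows that Algorithm 1 makes most of its error in directions in which the walk has already spread out. In those directions, the walk is unlikely to be at a point where a small error changes the optimal parameter substantially. The exponent $C$ has not been optimized, so Theorem 1 can be the better bound when $m$ is large.

The next result shows that $n^\star$ cannot be improved.

**Theorem 3.** There is an absolute constant $c>0$ such that, for all $n,k\ge2$ and $d>0$, there is a feature mapping with two labels and $m=4$ with the following properties. For every learning method:

(a) some task sequence satisfying (A1)–(A3) with $B=30$ has $\mathbb E\big[\frac1k\sum_j(\ell(\mathrm h_j,\mathrm p_j)-R_j^\infty)\big]\ge c/\sqrt{n^\star}$;

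(b) some task sequence satisfying the same assumptions, with $\mathrm p_1$ fixed and the differences $\mathrm p_j-\mathrm p_{j-1}$ independent and zero-mean, has $\mathbb E\bar{\mathcal E}\ge c/\sqrt{n^\star}$.

*Proof.* See Appendix C.

## 5 Conclusion

The paper shows that evolving tasks can be classified, on average, at a polynomially better rate than the existing tracking guarantees provide. For a fixed number $m\ge4$ of features, the optimal ESS is $n^\star$ up to logarithms, and it is attainable without knowledge of the changes. It remains open whether the dependence on $m$ in Theorem 2 can be made logarithmic.

## Appendix A. Proof of Theorem 1

Define $\psi(\tau)=-\min_{\|\mu\|_1\le B}F(\mu,\tau)$. This function is convex and $B$-Lipschitz for $\|\cdot\|$, and $R_j^\infty=-\psi(\tau_j^\infty)$ by (A3).

Within a period, let $V_i=\min_\pi\{\sum_{l\le i}F(\mu[\pi],\Phi_l)+\lambda\Omega(\pi)\}$, so that $V_0=0$. Since $G_i$ is $\lambda$-strongly convex for the 1-norm,
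$$V_i=\min_\pi\{G_i(\pi)-\Phi_i^{\mathrm T}\mu[\pi]\}\ge G_i(\pi_i)-\Phi_i^{\mathrm T}\mu[\pi_i]-\frac{B^2}{2\lambda}\ge V_{i-1}+F(\mu[\pi_i],\Phi_i)-\frac{B^2}{2\lambda}.$$
Summing and using $\Omega\le\log(2m)$ gives, for every $\|\mu\|_1\le B$,
$$\sum_i\big(F(\mu[\pi_i],\Phi_i)-F(\mu,\Phi_i)\big)\le B\sqrt{2nW\log(2m)}.$$

Take $\mu=\mu^\infty_{j_0}$, where $j_0$ is the first task of the period. Given the distributions, $\mu$ is fixed and $\Phi_i$ is independent of $\pi_i$. Hence each $\Phi_i$ can be replaced in expectation by the mean vector of its task. The martingale property gives $\mathbb EF(\mu_{j_0}^\infty,\tau_j^\infty)=\mathbb ER_{j_0}^\infty$ for $j\ge j_0$. By convexity of $F$ in $\mu$,
$$\sum_{j\in\text{period}}\mathbb E\mathcal E_j\le\frac Bn\sqrt{2nW\log(2m)}+\sum_{j\in\text{period}}\big(\mathbb ER_{j_0}^\infty-\mathbb ER_j^\infty\big).$$

By Jensen's inequality, $\mathbb ER_j^\infty$ is nonincreasing. The last sums, over all periods, therefore total at most
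$$(W-1)(\mathbb ER_1^\infty-\mathbb ER_k^\infty)\le(W-1)B\,\mathbb E\|\tau_k^\infty-\tau_1^\infty\|\le(W-1)Bd\sqrt{2k\log(2m)}.$$
There are at most $2k/W$ periods, so
$$\mathbb E\bar{\mathcal E}\le B\sqrt{2\log(2m)}\Big(\frac2{\sqrt{nW}}+\frac{(W-1)d}{\sqrt k}\Big).$$
The choice of $W$ gives $(W-1)\sqrt W\le\sqrt2(W-1)^{3/2}\le\sqrt{2k/(nd^2)}$ and $nW\ge n^{\rightharpoonup}$. The result follows because $\sqrt2(2+\sqrt2)<5$. ∎

## Appendix B. Proof of Theorem 2

We write $a\lesssim b$ if $a\le C(mL)^Cb$ for an absolute constant $C$. We may assume that $k$ is a power of two, since the assumptions pass to intervals of tasks and halving $k$ changes each ESS by at most a factor of two. Let $P=\log_2k\lesssim1$.

### B.1 Basic estimates and proof of (5)

With $\psi$ as in Appendix A, define
$$\Delta(c,e)=\psi(c+e)+\psi(c-e)-2\psi(c).$$
As a function of $e$, this is nonnegative, even, convex, $2B$-Lipschitz, and zero at $0$. As a function of $c$, it is $4B$-Lipschitz.

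Put $c=\tau_j^\infty$ and $e=\hat\tau_j-c$. The parameter $\hat\mu$ of step 4 is a subgradient of $\psi$ at $c+e$. Thus
$$\mathcal E_j\le\psi(c)-\psi(c+e)+e^{\mathrm T}\hat\mu\le\psi(c)-2\psi(c+e)+\psi(c+2e).$$
Convexity gives $3\psi(c)\le2\psi(c+e)+\psi(c-2e)$, so
$$\mathcal E_j\le\Delta\big(\tau_j^\infty,2(\hat\tau_j-\tau_j^\infty)\big)\le4B\|\hat\tau_j-\tau_j^\infty\|.\tag{6}$$

Let $\mathcal G$ be the event that $\|z_i'-z_i\|\le\epsilon$ and $\|z_i''-z_i\|\le\epsilon$ for all $W$ and $i$, and that the overall average has error at most $\sqrt{12L/T}$. Each part of $D_j$ has at least $n/3$ samples. Hoeffding's inequality therefore gives
$$\mathbb P(\mathcal G^c)\le4mk\exp(-2L)\le\exp(-L)\le1/T.$$

We always have $\|\hat z_i-z_i\|\le r+1$. On $\mathcal G$, the constraints in (3) give $\|\hat z_i-z_i\|\le3r\epsilon+2r\epsilon+\epsilon$. If also $\|z_i\|\le\epsilon$, every recorded solution is zero. Hence, on $\mathcal G$,
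$$\|\hat z_i-z_i\|\le6r\min\{\epsilon,\|z_i\|\}.\tag{7}$$

Each contrast has the form
$$z_i=\sum_ta_tw_t,\qquad|a_t|\le1/2,\tag{8}$$
where $t$ ranges over block $i$ without its first index. In particular, contrasts of the same length are independent. By (A2), all contrasts satisfy $\|z_{W,i}\|\le d\sqrt{WL}$ with probability at least $1-\exp(-L)$. In that case the right side of (7) is $\lesssim\min\{n^{-1/2},(d^2/n)^{1/4}\}$, because a minimum is at most the geometric mean. Equations (2) and (6) now prove (5).

Equations (6) and (7) also give
$$\mathbb E\bar{\mathcal E}\lesssim B/\sqrt n.\tag{9}$$

### B.2 Three lemmas

Fix a deterministic set $\mathcal J$ of $J$ indices, and assume (A2) only for $w_t$ with $t\notin\mathcal J$. Fix $W$, and call a block *regular* if it contains no index of $\mathcal J$.

For block $i$, let $\zeta\sim\mathcal N(0,T^{-2}\mathbf I)$ be independent of everything else, and define
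$$Z=\tau^\infty_{(i-1)W+1}+\zeta,\qquad\theta(v)=\mathrm{TV}(Z+v,Z),\qquad\omega(v)=\sqrt N\,\theta(v)+\frac{N\|v\|^2\theta(v)^2}{d^2}.$$
The function $\theta$ is even and subadditive. Let
$$|e|_*=\inf\Big\{\sum_a\lambda_a\omega(v_a):\ e=\sum_a\lambda_av_a,\ \lambda_a\ge0\Big\},$$
where the sums are finite. This is a deterministic seminorm with $|v|_*\le\omega(v)$, and representations with $m$ terms suffice.

The first lemma bounds the cost of errors that are small in this seminorm. It combines a shift argument, familiar from perturbed-leader methods [7], with a rounding step.

**Lemma 1.** Let $\gamma(\rho)=(\rho+d^{2/3}\rho^{1/3})/\sqrt N$. For every fixed $c\in\mathbb R^m$, $\rho>0$, and $A\ge0$,
$$\mathbb E\sup\{\Delta(Z+c,e):\|e\|\le\rho,\ |e|_*\le A\}\le4m^3B\gamma(\rho)(1+A).$$

*Proof.* Let $\bar\psi(e)=\mathbb E\psi(Z+c+e)$ and $\phi(e)=\mathbb E\Delta(Z+c,e)$. The function $\psi(\cdot+e)-\psi(\cdot)$ is bounded in absolute value by $B\|e\|$. Thus, for any $g$,
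$$\bar\psi(e)-\bar\psi(0)\le\bar\psi(e-g)-\bar\psi(-g)+2B\|e\|\theta(g).$$
Adding the same inequality for $(-e,-g)$ gives
$$\phi(e)+\phi(g)\le\phi(e-g)+4B\|e\|\theta(g).\tag{10}$$
Taking $g=e$ shows that $\phi(e)\le2B\|e\|\theta(e)$.

Suppose that $\|e\|\le\rho$ and $e=\sum_{a=1}^m\lambda_av_a$ with $\lambda_a\ge0$. Write $\gamma=\gamma(\rho)$ and $q=\gamma\sqrt N/\rho\ge1$. Let $g=\sum_a\lfloor q\lambda_a\rfloor v_a$, and let $\beta_a$ be the fractional part of $q\lambda_a$. Then $\theta(g)\le q\sum_a\lambda_a\theta(v_a)$ and $\beta_a\le\sqrt{q\lambda_a}$. By convexity,
$$\phi(qe-g)\le\sum_a\frac{\beta_a}m\phi(mv_a)\le2Bm\sum_a\sqrt{q\lambda_a}\,\|v_a\|\theta(v_a).$$
Applying (10) to $qe$ and using $\phi(e)\le\phi(qe)/q$, we obtain
$$\phi(e)\le B\sum_a\Big(4q\rho\lambda_a\theta(v_a)+2m\sqrt{\lambda_a/q}\,\|v_a\|\theta(v_a)\Big).$$

Here $q\rho=\gamma\sqrt N$. Also $1/q\le\gamma^2N/d^2$, because $(\gamma\sqrt N)^3\ge d^2\rho$. The second summand is therefore at most $m\gamma\big(1+\lambda_aN\|v_a\|^2\theta(v_a)^2/d^2\big)$. Taking the infimum over representations yields
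$$\phi(e)\le B\gamma(\rho)\big(4m|e|_*+m^2\big).\tag{11}$$

The set in the statement is compact, so it contains a barycentric spanner [13]. That is, it contains $e_1,\dots,e_m$ such that each of its elements is a combination of these with coefficients in $[-1,1]$. (Maximize a determinant in its span, and pad with zeros.) The supremum is then at most $m^{-1}\sum_a\Delta(Z+c,me_a)$. Apply (11) to each $me_a$, using $\gamma(m\rho)\le m\gamma(\rho)$. ∎

The second lemma shows that earlier contrasts are small in the seminorm. It uses the entropy method for random walks, which goes back to [14].

**Lemma 2.** Let $\Sigma=\sum|z_s|_*$, summed over the regular blocks $s<i$. There is a deterministic $\Lambda\lesssim1$ with $\mathbb P(\Sigma>\Lambda N)\le1/T$.

*Proof.* Let $t$ range over the indices appearing in (8) for these blocks. Put $v_t=w_t-\tilde w_t$, where the $\tilde w_t$ are independent copies, and $Q=\sum_t\theta(v_t)^2$.

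The vector $Z-w_t$ is independent of $w_t$, and convolution contracts total variation. Hence $\theta(w-\tilde w)$ is at most the total variation distance between the laws of $Z$ given $w_t=w$ and given $w_t=\tilde w$. The triangle inequality and Pinsker's inequality give $\mathbb E\theta(v_t)^2\le2I(Z;w_t)$. By independence of the changes and the Gaussian maximum entropy bound,
$$\mathbb EQ\le2I\big(Z;(w_t)_t\big)\le2I\big(Z;\tau^\infty_{(i-1)W+1}\big)\le m\log(1+T^2)\le2mL.$$
Since $Q$ is a sum of independent variables in $[0,1]$, it follows that $\mathbb E\exp(Q)\le\exp(4mL)$.

Write $[X]_p=(\mathbb E|X|^p)^{1/p}$ and $V=\max_t\|v_t\|$. We have shown that $[Q]_{2L}\lesssim1$, and sub-Gaussianity gives $[V]_{4L}\lesssim d$. By symmetrization, with independent uniform signs $\sigma_t$,
$$[\Sigma]_L\le\Big[\sum_s\Big|\sum_{t\in\text{block }s}\sigma_ta_tv_t\Big|_*\Big]_L.$$

Condition on the $v_t$. The indices for which the second term of $\omega(v_t)$ is the larger one contribute at most $2NQV^2/d^2$, by the triangle inequality. All other indices satisfy $|v_t|_*\le2\sqrt N\theta(v_t)$.

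By John's theorem, $|\cdot|_*$ is within a factor $\sqrt m$ of a Hilbert seminorm. The Khintchine inequality in Hilbert space bounds the $L$-th moment norm of a random signed sum by $\sqrt L$ times its second moment norm. The remaining indices thus contribute at most
$$\sum_s2\sqrt{mLN}\Big(\sum_{t\in\text{block }s}\theta(v_t)^2\Big)^{1/2}\le2N\sqrt{mLQ}.$$
Therefore $[\Sigma]_L\le2N\big[QV^2/d^2+\sqrt{mLQ}\big]_L\lesssim N$, by the Cauchy–Schwarz inequality. Markov's inequality gives $\mathbb P(\Sigma>3[\Sigma]_L)\le3^{-L}\le1/T$. ∎

The third lemma shows that most contrasts have many disjoint representations. A *representation* of $u\in\mathbb R^m$ is a vector $\alpha\in\mathbb R^{i-1}$ with at most $m$ nonzero entries such that
$$\|\alpha\|_1\le r,\qquad\Big\|\sum_{s<i}\alpha_sz_s-u\Big\|\le1/T.$$
Let $\nu_i(u)$ be the largest number, capped at $N$, of representations with pairwise disjoint supports. The zero vector may be repeated. For fixed $u$, let $b_i(u)$ be the smallest median of $\nu_i(u)$. Write $\nu_i=\nu_i(z_i)$ and $b_i=b_i(z_i)$. Note that $b_i$ is a function of $z_i$ alone.

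**Lemma 3.** We have
$$\sum_{i=1}^N\frac1{1+\nu_i}\lesssim1\ \text{ surely},\qquad\sum_{i=1}^N\mathbb E\frac1{1+b_i}\lesssim1,\qquad\mathbb P\big(1+b_i>17mL(1+\nu_i)\big)\le\frac2T.$$

*Proof.* The first claim uses a counting argument of the kind used for the eluder dimension [15]. Say that an index set $\mathcal B$ *covers* $u$ if
$$u^{\mathrm T}\Big(T^{-2}\mathbf I+\sum_{s\in\mathcal B}z_sz_s^{\mathrm T}\Big)^{-1}u\le1.$$
Start with empty bins $\mathcal B_1,\dots,\mathcal B_N$, and process $i=1,\dots,N$ in order. If $\|z_i\|_2\le1/T$, then $\nu_i=N$ and we discard $i$. Otherwise, put $i$ in the first bin that does not cover $z_i$.

Each insertion at least doubles $\det(\mathbf I+T^2\sum_{s\in\mathcal B}z_sz_s^{\mathrm T})$, which is at most $(1+kT^2)^m$. Every bin thus has at most $5mL=r^2$ elements.

If a bin covers $z_i$, then $z_i=\sum_{s\in\mathcal B}\alpha_sz_s+v/T$ with $\|\alpha\|_2^2+\|v\|_2^2\le1$. So $\|\alpha\|_1\le r$, and reduction to $m$ terms gives a representation supported in that bin. An index placed in the $l$-th bin therefore has $1+\nu_i\ge l$. Consequently
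$$\sum_i(1+\nu_i)^{-1}\le1+r^2(1+\log N).$$

The vector $z_i$ is independent of the earlier contrasts. Hence $(1+b_i)^{-1}\le2\,\mathbb E[(1+\nu_i)^{-1}\mid z_i]$, which proves the second claim.

For fixed $u$, changing one earlier contrast changes $\nu_i(u)$ by at most one. Moreover, the event $\nu_i(u)\ge b$ can be certified by the values of at most $mb$ contrasts. For a function of independent variables with these two properties, Talagrand's inequality [16, Section 7.7] states that
$$\mathbb P\big(\nu_i(u)\le b-t\sqrt{mb}\big)\,\mathbb P\big(\nu_i(u)\ge b\big)\le\exp(-t^2/4).$$
If $b=b_i(u)>16mL$, this gives $\mathbb P(\nu_i(u)\le b/2)\le2\exp(-b/(16m))\le2/T$. If $b\le16mL$, the event in the third claim is impossible. Conditioning on $z_i$ finishes the proof. ∎

### B.3 Decomposition of the error

Fix a task $j$ in block $i$, and put $e=\hat z_i-z_i$. Let $\mathcal H$ be the event that $\mathcal G$ holds, $\Sigma\le\Lambda N$, and $1+b_i\le17mL(1+\nu_i)$. Then $\mathbb P(\mathcal H^c)\le4/T$. We split $e$ into a part $f$ controlled by Lemma 1 and a remainder of small norm.

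On $\mathcal G$, every representation of $z_i$ satisfies the two inequalities in (3), since $(r+1)\epsilon+1/T\le3r\epsilon$. If the algorithm stops with $U<N$, each of the $\nu_i$ disjoint representations must meet one of the at most $mU$ deleted indices. Hence $U\ge\nu_i/m$ on $\mathcal G$.

Outside $\mathcal H\cap\{\nu_i>2J\}$, set $f=0$. On that event, more than $\nu_i/2$ disjoint representations use only regular blocks. One of them has a value $\bar v=\sum_s\alpha_sz_s$ with
$$|\bar v|_*\le2r\Sigma/\nu_i,\qquad\|\bar v-z_i\|\le1/T.$$
For each recorded solution, let $v^u=\sum_s\alpha_s^uz_s$. By (3), $\|v^u-\bar v\|\le6r\epsilon$. Define
$$f=\frac1U\sum_u(v^u-\bar v),$$
where the sum includes only the solutions supported on regular blocks. The supports are disjoint, so $|f|_*\le r\Sigma/U+2r\Sigma/\nu_i$. By the definition of $\mathcal H$, in all cases
$$\|f\|\le6r\epsilon,\qquad|f|_*\lesssim N/(1+b_i).\tag{12}$$

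**The remainder.** On $\mathcal H\cap\{\nu_i>2J\}$, at most $J$ solutions were omitted from $f$. Thus
$$\|e-f\|\le\|\xi\|+\frac{6r\epsilon J}U+\frac1T,\qquad\xi=\frac1U\sum_{u,s}\alpha_s^u(z_s''-z_s).$$
Condition on the distributions and on the first parts of the sample sets. This fixes $\nu_i$, $U$, and the weights. The vectors $z_s''-z_s$ remain independent and centered, with component variances at most $\epsilon^2$. If $U\ge1$, the conditional expectation of $\|\xi\|$ is therefore at most $r\epsilon\sqrt{m/U}$.

On $\mathcal H\cap\{\nu_i\le2J\}$ we use (7), and on $\mathcal H^c$ we use $\|e\|\le r+1$. Together these bounds give
$$\mathbb E\|e-f\|\lesssim\epsilon\,\mathbb E\sqrt{\frac{1+J}{1+\nu_i}}+\frac1T.$$
Since $\epsilon=\sqrt{12LN/T}$, Lemma 3 and the Cauchy–Schwarz inequality yield
$$\frac1k\sum_j\mathbb E\|e-f\|\lesssim\sqrt{(1+J)/T}.\tag{13}$$

**The main part.** Let $c=\tau_j^\infty-\tau^\infty_{(i-1)W+1}$. The pair $(c,z_i)$ depends only on changes inside block $i$, so it is independent of $Z$. Given this pair, (12) places $2Pf$ in a deterministic set of the form in Lemma 1. Since $\tau_j^\infty=Z+c-\zeta$, we obtain
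$$\mathbb E\Delta(\tau_j^\infty,2Pf)\lesssim B\gamma(\epsilon)\Big(1+\mathbb E\frac N{1+b_i}\Big)+\frac BT.$$
By Lemma 3, the average of this bound over $j$ is $\lesssim B\gamma(\epsilon)$. The left side is also $\lesssim B\epsilon$, by (12). Finally,
$$\min\{\epsilon,\gamma(\epsilon)\}\lesssim T^{-1/2}+\min\big\{N^{1/2}T^{-1/2},\ d^{2/3}T^{-1/6}N^{-1/3}\big\}.$$
Using $\min\{a,b\}\le a^{2/5}b^{3/5}$ eliminates $N$ and gives
$$\frac1k\sum_j\mathbb E\Delta(\tau_j^\infty,2Pf)\lesssim B\big(T^{-1/2}+d^{2/5}T^{-3/10}\big).\tag{14}$$

### B.4 Proof of (4)

Let $e_W,f_W$ be the above vectors for task $j$ and block length $W$. Let $e_0$ be the error of the overall average, so that $\mathbb E\|e_0\|\lesssim T^{-1/2}$. By (2), (6), and the properties of $\Delta$,
$$\mathcal E_j\le\frac1P\sum_W\Delta(\tau_j^\infty,2Pf_W)+4B\sum_W\|e_W-f_W\|+4B\|e_0\|.$$
Equations (13) and (14) now give
$$\mathbb E\bar{\mathcal E}\lesssim B\Big(\sqrt{(1+J)/T}+d^{2/5}T^{-3/10}\Big).\tag{15}$$

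We apply (15) twice, which is possible because the algorithm uses neither $d$ nor $\mathcal J$. The first application takes $\mathcal J=\emptyset$.

For the second, note that the width (essential supremum minus essential infimum) of a sum of independent variables is the sum of their widths. Since $\tau_k^\infty\in[-1,1]^m$, the widths of $w_2,\dots,w_k$ sum to at most $2$ in each component. Let $d_0=T^{-2/9}$, and let $\mathcal J$ contain the indices at which some component has width greater than $d_0$. Then $J\le2m/d_0$, and all other changes have $d_0$-sub-Gaussian components by Hoeffding's lemma. Equation (15) gives
$$\mathbb E\bar{\mathcal E}\lesssim B\big((d_0T)^{-1/2}+d_0^{2/5}T^{-3/10}\big)=2BT^{-7/18}.$$
These two bounds and (9) prove (4). ∎

## Appendix C. Proof of Theorem 3

We construct features for which the optimal prediction switches across a staircase. We then construct a random walk that often lies just above or just below one of its steps.

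### C.1 The feature mapping

Let $K\ge1$ be an integer, let $s>0$ satisfy $sK\le1/6$, and put $g=s/K$. The labels are $y=\pm1$. We define $\Psi$ with values in $[-2,2]^4$ and take $\Phi=\Psi/2$. There are three kinds of instances.

- For steps $(l,u)$, with $l\in\{-K,\dots,K\}$ and $u=\pm1/4$, set
$$\Psi((l,u),y)=\big((l+u)s,\ lg+y,\ -2g(l^2+2lu),\ 1\big).$$
- For one instance $*$, set $\Psi(*,y)=(0,0,y,0)$.
- For anchors $x\in\{\pm1\}^4$, set $\Psi(x,1)=(0,0,\frac14,\frac12)+x/20$ and $\Psi(x,-1)=(0,0,-1,0)$.

A *state* $(X,Y)\in[-\frac1{40},\frac1{40}]^2$ specifies the mean $\mathbb E\Psi=(X/2,Y/2,\frac14,\frac12)$. Because of the anchors, the attainable means of $\Phi$ contain a cube of radius $3/160$ around the mean of any state. The function $F(\mu^\infty,\cdot)$ is nonnegative on that cube and at most $1/2$ at its center. Hence $\|\mu^\infty\|_1\le80/3$, and (A3) holds with $B=30$.

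Fix a small $\eta>0$. Call a state *critical* if
$$(X,Y)=\big((i+\bar u)s,\ ig+\sigma\eta\big),\qquad i\in\{-K,\dots,K\},\quad|\bar u|\le\tfrac14,\quad\sigma=\pm1.$$
For such a state, define a distribution $\mathrm q$ as follows. It puts mass $1/2$ on the two instances $(i,\pm\frac14)$, with conditional mean $\bar u$ for $u$ and label mean $\sigma\eta$ at each. It puts mass $1/2$ on $*$, with label mean $\frac12+2g(i^2+2i\bar u)\in[0,1]$. This distribution has the feature mean specified by the state.

Let $\mathrm h^*$ predict $\sigma$ on all steps and $1$ elsewhere. It is a Bayes rule for $\mathrm q$. For $v=(4i/K,\ \sigma,\ 1,\ -2gi^2-\sigma ig)$, we claim that $v^{\mathrm T}\Psi(x,y)\le y\,\mathrm h^*(x)$, with equality on the support of $\mathrm q$.

- On steps,
$$v^{\mathrm T}\Psi-\sigma y=g\big(\sigma(l-i)-2(l-i)^2-4u(l-i)\big)\le0,$$
with equality at $l=i$.
- At $*$, equality is immediate.
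- On anchors, $v^{\mathrm T}\Psi(x,-1)=-1$. Also $v^{\mathrm T}\Psi(x,1)\le\frac12+\frac{6.5}{20}<1$, since $|v_4|\le3sK\le\frac12$.

Thus $\mathrm q$ maximizes the error of $\mathrm h^*$ among distributions with this feature mean, and $R^\infty=\ell(\mathrm h^*,\mathrm q)$. Every rule $\mathrm h$ therefore satisfies
$$\ell(\mathrm h,\mathrm q)-R^\infty\ge\frac\eta2\,\mathbb P_{\mathrm q}\big(\mathrm h\text{ predicts }-\sigma\mid x\text{ is a step}\big).\tag{16}$$
The instance distribution in (16) does not depend on $\sigma$.

We assign a task distribution to each state in one of two ways.

- For (a), use $\mathrm q$ at critical states. At other states use any distribution with the specified mean and Bayes risk $R^\infty$, which exists by the minimax theorem.
- For (b), use $\mathrm p(x,1)=(1+10Xx_1+10Yx_2)/16$ on the anchors. This is affine in the state, so independent zero-mean changes of state give independent zero-mean changes of distribution.

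In both cases, the excess to be bounded is always nonnegative, and at critical states it is at least the right side of (16). In both cases, flipping $\sigma$ at a critical state changes the sampling distribution by relative entropy $O(\eta^2)$.

### C.2 The random walk

Let $c_0>0$ be a sufficiently small absolute constant. Suppose first that $T/n^\star\ge2$, so that
$$T/n^\star=\min\{k,\ (d^2T)^{2/5},\ T^{2/9}\}.$$
Set
$$N=\Big\lfloor\frac T{2n^\star}\Big\rfloor,\quad W=\Big\lfloor\frac k{2N}\Big\rfloor,\quad K=\lceil N^{1/4}\rceil,\quad s=\frac{c_0N^{5/4}}{\sqrt T},\quad\beta=\frac1{12\sqrt N},\quad\eta=\beta g.$$
These choices give
$$s\le c_0d,\qquad sK\le sN\le c_0,\qquad\frac{c_0}{24}\sqrt{N/T}\le\eta\le\frac{c_0}{12}\sqrt{N/T}.$$

The walk starts at $(0,0)$ and has $N$ episodes. Each consists of $W$ resting tasks followed by $W$ active tasks. Any remaining tasks are resting tasks. Fix signs $\sigma_1,\dots,\sigma_N$. The state changes only on entering and on leaving the active period of episode $a$, respectively by
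$$\sigma_a(\beta-\xi_a)(s,g)+\rho_a\beta(s,0)\qquad\text{and}\qquad-\sigma_a(\beta-\xi_a')(s,g)+\rho_a'\beta(s,0).$$
Here $\xi_a,\xi_a'$ are Bernoulli($\beta$), $\rho_a,\rho_a'$ are uniform signs, and all these variables are independent.

For every choice of the $\sigma_a$, the changes are independent, zero-mean, and of norm at most $2s$. The state has norm at most $4Ns\le1/40$ throughout. Hence (A1)–(A3) hold.

Now draw the $\sigma_a$ independently and uniformly. Just before active period $a$, the state is $((i+\bar u)s,ig)$, where
$$i=\sum_{l<a}\sigma_l(\xi_l'-\xi_l),\qquad\bar u=\beta\sum_{l<a}(\rho_l+\rho_l').$$
We have $\mathbb Ei^2\le\sqrt N/6$ and $\mathbb E\bar u^2\le1/72$. By Chebyshev's inequality, $|i|\le K$ and $|\bar u|\le1/4$ hold together with probability at least $1/2$.

Independently of this, the event
$$\xi_a=\xi_a'=0,\qquad\rho_a=-\sigma_a,\qquad\rho_a'=\sigma_a$$
has probability $(1-\beta)^2/4\ge1/5$ for either value of $\sigma_a$. When both events occur, the active state is critical with sign $\sigma_a$, and the walk afterwards returns exactly to its previous state.

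Condition on both events and on the variables of all other episodes. The sign $\sigma_a$ remains uniform and affects only the $nW$ samples of this active period. Since $nW\eta^2\le c_0^2$, Pinsker's inequality shows that the two laws of the entire data set are within total variation $1/2$. The probability in (16) then has conditional expectation at least $1/4$.

Each active task thus has expected excess at least $\frac1{10}\cdot\frac\eta8$. There are $NW\ge k/4$ active tasks, so the expected averaged excess is at least $\eta/320$. The same bound holds for some fixed choice of the signs. Since $N\ge T/(4n^\star)$, it is at least $c/\sqrt{n^\star}$.

Finally, suppose that $T/n^\star<2$. Take $K=1$, $s=c_0$, and $\eta=c_0/\sqrt T$, and let all tasks have the state $(0,\sigma\eta)$. The same two-point argument gives a lower bound of order $1/\sqrt T\ge1/\sqrt{2n^\star}$. ∎
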